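# COMPUTING IDEAL CHEMICAL EQUILIBRIA WITHOUT LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## The Critical Step Size of the Reduced Quadratic Method

### CONTENTS

I. Introduction
II. The Reduced Quadratic Method
III. Convergence Without Lower Bounds
IV. The Speed of Convergence
V. Steps Longer Than Two-Thirds
VI. Remarks
References
Abstract

## I. INTRODUCTION

An ideal chemical system is in equilibrium when its free energy is as small as the conservation laws allow. Entire phases may be absent from the equilibrium, and one seldom knows beforehand which. An iterative method must therefore approach the boundary of the orthant, where the gradient of the free energy may be discontinuous and unbounded.

Let $n$ species be divided into phases. A phase is *pure* if it has one species, and *mixed* otherwise. For a phase $P$ and a species $j\in P$, put

$$\bar x_P=\sum_{l\in P}x_l,\qquad \hat x_j=x_j/\bar x_P. \tag{I.1}$$

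Given a real matrix $A$, with columns $A_j$, and real vectors $b$ and $c$, the problem is

$$\text{Min } F(x)=\sum_j x_j(c_j+\log\hat x_j)\quad\text{on}\quad H=\{x\ge0\mid Ax=b\}. \tag{I.2}$$

Terms with $x_j=0$ count as zero. We write $M$ for the solution set, $F^*$ for the minimum, and $|x|$ for $\sum|x_j|$.

Bigelow [1] proposed solving (I.2) by a sequence of quadratic programs, the Reduced Quadratic Method (RQM). His convergence theorem, Theorem III.3.2 of [1], assumes that $M$ is nonempty and bounded, and imposes artificial bounds $x\ge\ell>0$. It says that limit points solve the problem so altered. If every equilibrium lacks some phase, these points are not equilibria.

We determine the step sizes for which the bounds can be removed. Assume that $M$ is nonempty and bounded, that the starting point is positive and feasible, and that the step sizes lie in a fixed interval $[\underline\alpha,\bar\alpha]\subset(0,1)$.

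1. **If $\bar\alpha\le2/3$, the whole sequence of iterates converges to a solution of (I.2).** No nondegeneracy, uniqueness or rank condition is needed. Any $\bar\alpha<1$ will do if the amount of every mixed phase stays away from zero. (Theorems III.3.2 and IV.2.1.)
2. In both cases the error in free energy after $k$ steps is $O(k^{-2})$, and the distance to $M$ is $O(k^{-1})$. Both orders are attained. For almost every $c$ the convergence is geometric. The constants depend on the problem and the run. (Section IV.2.)
3. **The number $2/3$ cannot be increased.** For every constant step size in $(2/3,1)$ there is a system with compact $H$ on which RQM converges, from an open set of starting points, to a point that is not an equilibrium. (Theorem V.4.1.)

## II. THE REDUCED QUADRATIC METHOD

Quadratic approximation of the free energy goes back to White, Johnson and Dantzig [2]. In later terminology, RQM is gradient projection in the metric $\sum dx_j^2/x_j$.

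Methods using this metric have been analyzed by Tseng, Bomze and Schachinger [3] and by Bomze, Mertikopoulos, Schachinger and Staudigl [4]. The convergence theorem of [4] assumes a Lipschitz gradient on the feasible set and limits the step in terms of the Lipschitz constant. Bhaya, Mirandola and Verdun [5] obtain the rate $O(1/k)$, with boundary minimizers allowed, for geodesic steps on the orthant and the simplex. They too assume a Lipschitz gradient, which $F$ in general does not have. For linear programs, the related Physarum iteration converges with step sizes that depend on the data [6].

Exact Bregman steps dispense with the Lipschitz condition and give $O(1/k)$ [7], but here each such step would itself be a linear-logarithmic program. Takahashi and Takeda [8] study quadratic approximations of Bregman steps combined with a line search.

The fraction $2/3$ is familiar from affine scaling for linear programs, which uses the metric $\sum dx_j^2/x_j^2$. Tsuchiya and Muramatsu [9] proved convergence for steps of up to $2/3$ of the distance to the boundary, and Hall and Vanderbei [10] showed this to be sharp for convergence of the dual estimates. Barbara [11] treats the metrics $\sum dx_j^2/x_j^a$ with $1<a\le 2$. Our threshold has a different cause, the entropy of mixing in a vanishing phase. On linear programs RQM converges for every constant step size in $(0,1)$.

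We borrow several ideas. The normalization of vanishing variables comes from affine scaling [9], and their division into layers by magnitude appears in Vavasis and Ye [12]. The crossing argument of Lemma III.3.1 follows the treatment of Lyapunov functions with few critical values in Benaïm [13]. Section IV derives rates from an error bound in the manner of Luo and Tseng [14].

### 1. The Basic Algorithm

1. Given $y=y^k\in H$ with $y>0$, let $g=c+\log\hat y$, the gradient of $F$ at $y$.
2. Find the point $x\in H$ that minimizes
$$Q(x)=g\cdot(x-y)+\frac12\sum_j\frac{(x_j-y_j)^2}{y_j}.$$
3. Choose $\alpha=\alpha_k\in[\underline\alpha,\bar\alpha]$, set $y^{k+1}=y+\alpha(x-y)$, and return to step 1.

Put $r_j=(x_j-y_j)/y_j$. The Kuhn-Tucker conditions of step 2 give vectors $\mu=A^T\pi$ and $\delta$ such that

$$r-\delta=\mu-g,\qquad r_j\ge-1,\qquad \delta_j\ge0,\qquad \delta_j(1+r_j)=0. \tag{II.1.1}$$

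If there are several choices, any may be taken. We usually suppress $k$, and mark quantities at time $k+1$ with a plus sign. Thus

$$y_j^+=y_j(1+\alpha r_j)\ge(1-\bar\alpha)y_j>0. \tag{II.1.2}$$

Through Section IV we make the following **standing assumptions**. The set $M$ is nonempty and bounded, $y^0\in H$ is positive, $0<\underline\alpha\le\bar\alpha<1$, and at least one of these conditions holds:

* **(a)** $\bar\alpha\le2/3$;
* **(b)** $\inf_k\bar y^k_P>0$ for every mixed phase $P$.

Condition (b) covers linear programs. It also covers one gas phase containing an inert species, together with any number of pure condensed phases.

We may suppose that $b\ne0$, since adjoining a pure species whose amount is fixed at one does not affect the other iterates. The letter $C$ denotes positive constants independent of $k$.

### 2. Descent

For nonnegative $x$ and $y$, with $y_j>0$ wherever $x_j>0$, Gibbs' inequality states that

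$$R(x,y)=\sum_jx_j\log(\hat x_j/\hat y_j)\ge0. \tag{II.2.1}$$

Equality holds only if $\hat x=\hat y$ in every phase present in $x$.

For $t>-1$, the function $\Phi(t)=(1+t)\log(1+t)-t$ satisfies

$$0\le \Phi(t)\le\frac{t^2}{2+\min(t,0)}\le t^2. \tag{II.2.2}$$

For $t\ge0$ this follows from $\Phi''\le1$, and for $t\le0$ from $\log(1+t)\le2t/(2+t)$.

The next lemma is a form of Theorem III.1.2 of [1].

**Lemma II.2.1:** Let $D_k=\sum y_jr_j^2+\delta\cdot y$. Then
$$F(y)-F(y^+)\ge\alpha(1-\alpha)D_k.$$
Moreover $D_k\to0$, and $|y^k|$ stays between two positive constants.

**Proof:** By (II.1.1), $g\cdot(x-y)=-D_k$. Also $F(y^+)=g\cdot y^++R(y^+,y)$, and

$$R(y^+,y)=\sum_jy_j\Phi(\alpha r_j)-\sum_P\bar y_P\,\Phi(\bar y_P^+/\bar y_P-1)\le\alpha^2\sum_jy_jr_j^2.$$

This gives the inequality, and hence $\sum D_k<\infty$. Since $M$ is nonempty and bounded, so is $\{x\in H\mid F(x)\le F(y^0)\}$ ([1], Lemma III.2.1). The lower bound on $|y^k|$ follows from $b\ne0$. QED.

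## III. CONVERGENCE WITHOUT LOWER BOUNDS

Descent controls $r_j$ only for abundant species. The danger is that a trace species needed at equilibrium will disappear nevertheless. We exclude this by examining the species in order of abundance.

### 1. Ranks and Layers

At each time, list the species by decreasing amount, breaking ties by index. The position of a species in the list is its *rank*. Let $W_i$ be the total amount of the species of ranks $i,\dots,n$. Let $E_if$ be the mean of a vector $f$ over those species, with weights $y_j/W_i$. The species of rank $i$ has weight at least $1/n$.

Let $K$ be an infinite set of times. Rank $i$ is *settled along $K$ at rate $\rho$* if

$$E_i(|r-\rho|+\delta)\to0\qquad(k\in K), \tag{III.1.1}$$

where the absolute value is taken componentwise. If $K$ consists of all times, we say simply *settled*. By Lemma II.2.1, rank 1 is settled at rate zero.

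Call $K$ *regular* if, along $K$, the ranking is constant, $y^k$ converges, and each ratio $y_j/y_l$ converges in $[0,\infty]$. Every infinite set of times has a regular subset. Along a regular set the species fall into *layers* $L_1,L_2,\dots$ of decreasing magnitude, two species sharing a layer when their ratio has a finite positive limit. A layer is called settled if its first rank is settled. In that case $r_j\to\rho$ and $\delta_j\to0$ throughout the layer.

One fact of linear algebra will be used repeatedly. If $Az$ is in the span of the columns indexed by a set $S$, then $Az=\sum_{j\in S}u_jA_j$ for some $u$ with $|u|\le C|z|$. Hence every vector $v$ in the row space of $A$ satisfies

$$|v\cdot z|\le C|z|\max_{j\in S}|v_j|. \tag{III.1.2}$$

If $b$ is in that span, this applies to the part of any feasible vector lying outside $S$.

**Lemma III.1.1:** Let $K$ be regular, and let $L_1,\dots,L_s$ be settled along $K$. Then $b$ is in the span of the columns of $L_1$, and $\mu_j$ converges along $K$ for each $j\in L_1\cup\dots\cup L_s$. These limits, and the rates of the $s$ layers, depend only on the data of the problem and the sets $L_1,\dots,L_s$.

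**Proof:** We use induction on $s$. Along $K$, the iterates tend to a feasible point $y^\circ$ with support $L_1$. This proves the assertion about $b$. On $L_1$, (II.1.1) gives $\mu_j\to c_j+\log\hat y_j^\circ$.

Suppose a second regular set has the same first layer and has limit $y'$. Since $A(y^\circ-y')=0$, each $\mu^k$ is orthogonal to $y^\circ-y'$. Passing to the two limits and subtracting, we get
$$R(y^\circ,y')+R(y',y^\circ)=0.$$
Thus the limiting mole fractions agree, and so do the limits of $\mu$ on $L_1$.

Now let $s>1$ and $S=L_1\cup\dots\cup L_{s-1}$. Let $z$ be the part of $y$ outside $S$, scaled to have sum one. It tends to a vector $z^\circ$ with support $L_s$. By induction and (III.1.2), $\mu\cdot z$ is bounded. Since $L_s$ is settled, $(r-\delta)\cdot z$ is bounded. Therefore $g\cdot z$ is bounded, and so is the sum of nonnegative terms $\sum z_j\log(1/\hat y_j)$.

It follows that the mole fractions on $L_s$ stay away from zero. No phase meeting $L_s$ can then meet $S$. Hence, if $\rho$ is the rate of $L_s$,

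$$\mu_j\to c_j+\log\hat z_j^\circ+\rho\qquad(j\in L_s).$$

Take a second regular set with the same first $s$ layers, all settled, and let it give $z'$ and $\rho'$. The two limits of $\mu$ agree on $S$, and $Az^\circ$ is in the span of the columns of $S$. Apply (III.1.2) to $z^\circ$ and the differences of the two sequences of vectors $\mu$. In the limit,

$$R(z^\circ,z')+\rho-\rho'=0.$$

By symmetry, $R(z',z^\circ)+\rho'-\rho=0$. Thus $\hat z^\circ=\hat z'$ on $L_s$, and $\rho=\rho'$. QED.

There are only finitely many lists $L_1,\dots,L_s$. Consequently **the rates that can occur in Lemma III.1.1 form a finite set**, which we call $\Gamma$.

From here through Lemma III.3.1, fix $i<n$ and suppose that ranks $1,\dots,i$ are settled at rates $\rho_1,\dots,\rho_i$ in $(-1,0]$. Let $S_k$ be the set of species holding these ranks at time $k$, let $Z_k$ be its complement, and put
$$q_k=W_{i+1}/W_i.$$

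**Lemma III.1.2:** We have $q_{k+1}-q_k\to0$. If $q_k\to0$ along $K$, then for large $k\in K$ we have $S_{k+1}=S_k$, and $b$ is in the span of the columns of $S_k$. Furthermore, along such a set $K$, the restriction of $\mu^k$ to $S_k$ is bounded and that of $\mu^{k+1}-\mu^k$ tends to zero.

**Proof:** Every assertion may be checked on subsequences. We therefore take a set $K$ such that both $K$ and $K+1$ are regular. Let $L_s$ be the layer of $K$ containing rank $i$. The layers $L_1,\dots,L_s$ are settled.

In one step, the amounts in each of these layers are multiplied by factors $1+\alpha_k\rho+o(1)$, where $\rho$ is the rate of that layer. The factors are bounded above and away from zero. The species below $L_s$ have total amount $o(W_i)$ before the step. After it they have at most
$$o(W_i)+W_iE_i|r-\rho_i|=o(W_i).$$

Thus $K+1$ has the same first $s$ layers as $K$, with the same limiting proportions within each. It follows that $q_k$ and $q_{k+1}$ have the same limit. If the limit is zero, rank $i$ is the last rank of $L_s$, and $S_k=S_{k+1}=L_1\cup\dots\cup L_s$. Lemma III.1.1, applied to $K$ and to $K+1$, gives the remaining assertions. QED.

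### 2. The Growth Rate of the Trace Species

Let $z$ be the part of $y$ in $Z_k$, divided by $W_{i+1}$. Define

$$\bar r=z\cdot r,\qquad \sigma^2=\sum z_j(r_j-\bar r)^2,\qquad \Delta=z\cdot\delta,$$

$$V_k=\bar r-\Delta=z\cdot(\mu-g). \tag{III.2.1}$$

We show that $V_k$ is nearly increasing when the species of $Z_k$ are much scarcer than the others. This is the only place where (a) or (b) is used.

**Lemma III.2.1:** Suppose that, along $K$, $q_k\to0$ and $V_{k+1}$ is bounded above. Then $V_k$ is bounded below along $K$, and there is an $\eta>0$ such that

$$V_{k+1}-V_k\ge\eta(1+\bar r)(\sigma^2+\Delta)-o(1)\qquad(k\in K). \tag{III.2.2}$$

**Proof:** Take $k\in K$ large. By Lemma III.1.2 we may write $S=S_k=S_{k+1}$ and $Z=Z_k=Z_{k+1}$. With $\lambda=1+\alpha\bar r\ge1-\alpha$, we have

$$z_j^+=z_j(1+\alpha r_j)/\lambda.$$

Call a phase *split* if it meets both $S$ and $Z$. Let $p$ be the sum of the $z_j$ belonging to split phases. A species of $Z$ in a split phase has $\hat y_j\le q_k$. Hence (III.1.2) gives

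$$V_k\ge-C+p\log(1/q_k).$$

The same holds at time $k+1$. Thus $V_k\ge-C$, and, since $q_{k+1}\to0$, we have $p^+\to0$.

By Lemma III.1.2 and (III.1.2), $z^+\cdot(\mu^+-\mu)\to0$. Put
$$X=\sum_{j\in Z}z_j^+\log(\hat y_j^+/\hat y_j).$$
Using complementarity in (II.1.1), we obtain

$$V_{k+1}=z^+\cdot(r-\delta)-X+o(1)=\bar r+\frac{\alpha\sigma^2}{\lambda}-\frac{(1-\alpha)\Delta}{\lambda}-X+o(1). \tag{III.2.3}$$

We claim that

$$X\le\theta\,\frac{\alpha\sigma^2}{\lambda}+p^+\log\frac{\lambda}{1-\bar\alpha}+o(1), \tag{III.2.4}$$

where $\theta=\alpha/(\lambda+1-\alpha)$ under (a), and $\theta=1/2$ under (b).

*Case (a).* Write

$$X=\sum_{j\in Z}z_j^+\log\frac{z_j^+}{z_j}+\sum_P\bar z_P^+\log\frac{\lambda\bar y_P}{\bar y_P^+}.$$

The first sum equals $\sum z_j\Phi(t_j)$, where $t_j=\alpha(r_j-\bar r)/\lambda$. Since
$$2+\min(t_j,0)\ge1+(1-\alpha)/\lambda,$$
inequality (II.2.2) bounds this sum by $\theta\alpha\sigma^2/\lambda$.

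In the second sum, a phase contained in $Z$ contributes $\bar z_P^+\log(\bar z_P/\bar z_P^+)\le\bar z_P-\bar z_P^+$. All such phases together contribute at most $p^+=o(1)$. A split phase contributes at most $\bar z_P^+\log(\lambda/(1-\bar\alpha))$, by (II.1.2). This proves (III.2.4). Because $\alpha\le2/3$, we also have

$$1-\theta=\frac{2-3\alpha+\alpha(1+\bar r)}{\lambda+1-\alpha}\ge\frac{\alpha(1+\bar r)}{\lambda+1-\alpha}\ge0. \tag{III.2.5}$$

*Case (b).* Since $W_{i+1}\to0$ along $K$, every phase contained in $Z$ is pure and contributes nothing to $X$. For the other species of $Z$,
$$\hat y_j^+/\hat y_j\le\frac{\lambda}{1-\bar\alpha}\,\frac{z_j^+}{z_j}.$$
Now $\sum_Z(z_j^+)^2/z_j=1+\alpha^2\sigma^2/\lambda^2$. If $p^+>0$, concavity of the logarithm gives

$$\sum_{\text{split}}z_j^+\log\frac{z_j^+}{z_j}\le p^+\log\frac{1+\alpha^2\sigma^2/\lambda^2}{p^+}\le p^+\frac{\alpha^2\sigma^2}{\lambda^2}+p^+\log\frac1{p^+}.$$

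If $p^+=0$ the sum is empty. Since $p^+\to0$ and $\alpha/\lambda$ is bounded, (III.2.4) follows.

*Conclusion.* In both cases $\theta\le1$. Also $\Delta=\bar r-V_k\le\bar r+C$, so $\Delta/\lambda$ is bounded. Equations (III.2.3–4) therefore give

$$V_{k+1}\ge\bar r-C-\log\frac{1+\alpha\bar r}{1-\bar\alpha}.$$

Hence $\bar r$ is bounded along $K$, and the logarithmic term of (III.2.4) tends to zero. Subtracting (III.2.1) from (III.2.3), we find

$$V_{k+1}-V_k\ge\frac{\alpha}{\lambda}\Big[(1-\theta)\sigma^2+(1+\bar r)\Delta\Big]-o(1).$$

The boundedness of $\bar r$, together with (III.2.5) in case (a), now gives (III.2.2). QED.

### 3. The Convergence Theorem

The errors in (III.2.2) need not be summable. The finiteness of $\Gamma$ makes up for this.

**Lemma III.3.1:** Either rank $i+1$ is settled at a rate in $(-1,0]$, or there is an infinite set of times along which $\max_{j\in Z_k}r_j\to-1$.

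**Proof:** For nonnegative $f$ we have $E_{i+1}f\le E_if/q_k$. This gives the following fact.

$(*)$ Along any set of times on which $q_k$ stays away from zero, rank $i+1$ is settled at rate $\rho_i$, and $V_k\to\rho_i$.

Take $v>-1$ outside the finite set $\Gamma\cup\{\rho_i\}$. We claim that $V_k\ge v>V_{k+1}$ occurs only finitely often. Otherwise it occurs along a regular set $K$.

If $q_k$ has a positive limit along $K$, so does $q_{k+1}$. Then $(*)$ forces $v=\rho_i$, which is excluded.

If $q_k\to0$ along $K$, Lemma III.2.1 applies. Since $1+\bar r\ge1+V_k\ge1+v>0$, it shows that $\sigma\to0$, $\Delta\to0$ and $V_k\to v$. Thus rank $i+1$ begins a layer that is settled along $K$ at rate $v$. The preceding layers are also settled, so $v\in\Gamma$. This too is excluded, and the claim is proved.

It follows that either $V_k$ tends to a limit $\rho\in(-1,\infty]$, or $\limsup V_k\le-1$.

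*Suppose $V_k\to\rho>-1$.* If $\rho>0$, then $q_k\to0$ by $(*)$, and $Z_k$ is eventually constant. Its total amount is then multiplied at each late step by at least $1+\underline\alpha V_k$, contrary to the boundedness of the iterates. Hence $\rho\le0$.

Along a subsequence on which $q_k$ has a positive limit, rank $i+1$ is settled at rate $\rho$ by $(*)$. Along one on which $q_k\to0$, the same follows from (III.2.2). So rank $i+1$ is settled.

*Suppose $\limsup V_k\le-1$.* Again $q_k\to0$ by $(*)$, so $Z_k$ is a fixed set $Z$ for $k\ge k_0$. We have $\Delta\ge1+\bar r-\epsilon_k$, where $\epsilon_k=\max(V_k+1,0)\to0$. Therefore
$$(1+\bar r)\Delta\ge\tfrac12(1+\bar r)^2-\tfrac12\epsilon_k^2.$$
Summing (III.2.2) over $k_0\le k<N$ gives $\sum(1+\bar r)^2=o(N)$. By the Cauchy-Schwarz inequality, $\sum(1+\bar r)=o(N)$.

Put $\beta_k=\alpha_k/(1-\alpha_k)$. These numbers are bounded above and away from zero. For $j\in Z$,
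$$\frac{z_j^+}{z_j}=\frac{1+\beta_k(1+r_j)}{1+\beta_k(1+\bar r)}.$$
Since $z_j\le1$ at time $N$, it follows that

$$\sum_{k_0\le k<N}\ \sum_{j\in Z}\log\big(1+\beta_k(1+r_j)\big)\le C+C\sum_{k_0\le k<N}(1+\bar r)=o(N).$$

All terms on the left are nonnegative. The inner sum therefore tends to zero along a subsequence, which is the second alternative. QED.

**Theorem III.3.2:** Under the standing assumptions, $F(y^k)$ decreases to $F^*$. Every limit point of the iterates belongs to $M$.

**Proof:** Begin with rank 1 and apply Lemma III.3.1 repeatedly. Either all ranks are settled at nonpositive rates, or the second alternative occurs at some stage. In both cases there is an infinite set of times along which $\max_jr_j\le o(1)$.

Fix $w\in M$. By convexity and (II.1.1),

$$F^*-F(y)\ge g\cdot(w-y)=(\delta-r)\cdot(w-y)\ge-\delta\cdot y+r\cdot y-r\cdot w.$$

The first two terms tend to zero by Lemma II.2.1. Along the chosen times, $r\cdot w\le o(1)$. Since $F(y^k)$ is monotone, its limit is $F^*$. The last assertion follows from the continuity of $F$. QED.

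## IV. THE SPEED OF CONVERGENCE

### 1. The Dual Formulation

Following Section IV.2 of [1], but with normalized fractions, define

$$\varphi_P(\pi)=\log\sum_{j\in P}\exp(A_j^T\pi-c_j),\qquad \xi_j=\exp(A_j^T\pi-c_j-\varphi_P(\pi))\quad(j\in P).$$

For every $x\ge0$,

$$F(x)-\pi\cdot Ax=R(x,\xi)-\sum_P\bar x_P\varphi_P(\pi). \tag{IV.1.1}$$

Call $\pi$ a *dual solution* if all $\varphi_P(\pi)\le0$ and $b\cdot\pi=F^*$.

A dual solution exists. Indeed, a convex program with affine constraints, finite value, and a feasible point in the relative interior of its domain has a Kuhn-Tucker vector ([15], Theorem 28.2). For this vector, the infimum of (IV.1.1) over $x\ge0$ is $F^*-b\cdot\pi$. By homogeneity the infimum is zero. Taking $x=\xi$ on one phase and zero elsewhere gives $\varphi_P\le0$.

We shall also use Hoffman's theorem [16]. It states that the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the total violation of the system at that point. The constant does not depend on the right-hand side.

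Write $G_k=F(y^k)-F^*$.

**Lemma IV.1.1:** There are a constant $\Lambda\ge1$ and points $w^k\in M$ such that
$$w^k\le\Lambda y^k,\qquad |w^k-y^k|\le C\sqrt{G_k}.$$

**Proof:** Since $y^k>0$, there is a least $\Lambda_k\ge1$ for which some $w\in M$ satisfies $w\le\Lambda_ky^k$. Any convergent subsequence of iterates has a limit $w\in M$, and $w\le2y^k$ eventually holds along it. Hence the $\Lambda_k$ have a finite bound $\Lambda$.

Fix a dual solution. By (IV.1.1), the points of $M$ lying below $\Lambda y^k$ are the solutions of the linear system

$$Aw=b,\qquad 0\le w\le\Lambda y^k,\qquad w_j=\bar w_P\,\xi_j\ \ (j\in P),\qquad \bar w_P=0\ \text{ if }\varphi_P<0.$$

The system is consistent, and only its right-hand side depends on $k$. The point $y=y^k$ satisfies the first two groups of conditions. By the inequalities of Pinsker and Cauchy-Schwarz, it violates the third by at most
$$\sqrt{2|y|R(y,\xi)}\le C\sqrt{G_k}.$$
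By (IV.1.1), it violates the fourth by at most $CG_k$. Since $G_k$ is bounded, Hoffman's theorem completes the proof. QED.

### 2. The Rates

A point $y^*\in M$ is *strictly complementary* if some dual solution has $\varphi_P<0$ for every phase absent from $y^*$.

**Theorem IV.2.1:** Under the standing assumptions, $\sum|y^{k+1}-y^k|<\infty$, the iterates converge to a point $y^*\in M$, and

$$G_k=O(k^{-2}),\qquad \operatorname{dist}(y^k,M)=O(k^{-1}).$$

If $y^*$ is strictly complementary, then $G_k$ and $|y^k-y^*|$ tend to zero geometrically.

**Proof:** If some $G_k=0$, the iterates are constant from then on by Lemma II.2.1. Suppose otherwise, and put
$$N_k=\sum_j(w_j^k-y_j^k)^2/y_j^k.$$
Since $|w_j^k-y_j^k|\le\Lambda y_j^k$, we have $N_k\le\Lambda|w^k-y^k|\le C\sqrt{G_k}$.

Let $t=\min(1,G_k/N_k)$. The point $y+t(w^k-y)$ is feasible, and $g\cdot(w^k-y)\le-G_k$. Hence

$$-D_k\le Q(x)\le-tG_k+\tfrac12t^2N_k\le-\tfrac12tG_k.$$

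By Lemma II.2.1,

$$G_k-G_{k+1}\ge C^{-1}G_k\min(1,G_k/N_k). \tag{IV.2.1}$$

The right side is at least a positive constant times $G_k^{3/2}$. Thus $G_{k+1}^{-1/2}-G_k^{-1/2}$ is bounded away from zero, and $G_k=O(k^{-2})$. Lemma IV.1.1 gives the bound on the distance.

Next,
$$|y^{k+1}-y^k|\le\sqrt{|y^k|D_k}\le C\sqrt{G_k-G_{k+1}}.$$
The steps with $N\le k<2N$ therefore have total length at most $C\sqrt{NG_N}=O(N^{-1/2})$. Summing over $N=1,2,4,\dots$ proves finite length, and hence convergence.

Finally, let $y^*$ be strictly complementary. In a phase present in $y^*$, each $y_j^*=\bar y_P^*\xi_j$ is positive. Such phases contribute at most $C|w^k-y^k|^2\le CG_k$ to $N_k$. In an absent phase, (IV.1.1) gives $\bar w_P^k=0$ and $\bar y_P^k\le CG_k$. So $N_k\le CG_k$, and (IV.2.1) makes $G_k$ decrease geometrically. The step lengths then also tend to zero geometrically. QED.

**Corollary IV.2.2:** Fix $A$, $b$ and the phases. For every $c$ outside a set of Lebesgue measure zero, each run satisfying the standing assumptions converges geometrically.

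**Proof:** For a phase $P$, let $X_P$ be the set of $c$ for which there are $x\in H$ and $\pi$ with
$$\bar x_P=0,\qquad F(x)=b\cdot\pi,\qquad \varphi_{P'}(\pi)\le0\ \text{ for all phases }P'.$$
Let $Y_P$ be the subset for which we can also require $\varphi_P(\pi)<0$. Both sets are countable unions of compact sets.

If $c\in X_P$, adding a positive number to all the costs in $P$ gives a point of $Y_P$, with the same $x$ and $\pi$. Thus $X_P\setminus Y_P$ meets each line in that direction at most once. It has measure zero by Fubini's theorem.

Let $c$ lie outside all these null sets. Each phase absent from $y^*$ then has $\varphi_P<0$ at some dual solution. The functions $\varphi_P$ are convex, so the average of those dual solutions serves for all the absent phases. QED.

The general orders in Theorem IV.2.1 cannot be improved. Take phases $\{1,2\}$ and $\{3\}$, costs $(\log2,\log2,0)$, and constraints $x_1-x_3=1$, $x_2+x_3=1$. With $u=x_3$,

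$$F=(1+u)\log(1+u)+(1-u)\log(1-u)=u^2+O(u^4).$$

For a constant step $\alpha$, the iterates $u_k$ tend to zero, and eventually

$$u^+=u-\frac{\alpha F'(u)}{1/u+2/(1-u^2)}=u-2\alpha u^2+O(u^3).$$

Hence $u_k\sim(2\alpha k)^{-1}$ and $G_k\sim(2\alpha k)^{-2}$.

## V. STEPS LONGER THAN TWO-THIRDS

Fix a constant step $\alpha\in(2/3,1)$, so that $\beta=\alpha/(1-\alpha)>2$. With this step, the composition of a vanishing binary phase can oscillate permanently. We use such phases to build a binary counter. The counter suppresses, at every iteration, a species that would lower the free energy.

Choose $\nu$ with $2<\nu<\min(\beta,4)$, and put $\kappa=\beta/\nu-1>0$.

### 1. A Family of Systems

Take an ordered list of phases, called *units*. A unit is either a *gate*, with one species, or a *switch*, with two. Let $J$ be the set of their species. Take weights $B_{lj}\ge0$, positive only when $l$ is in an earlier unit than $j$. If $B_{lj}>0$, we say that $l$ *inhibits* $j$.

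Adjoin pure species $s_0$ and $s_l$, $l\in J$, all of cost zero. The constraints are

$$s_0=1-\sum_{j\in J}x_j,\qquad s_l=\kappa x_l+\sum_{j\in J}B_{lj}x_j. \tag{V.1.1}$$

These equations are independent. They identify $H$ with the simplex $\{x_J\ge0,\ \sum_Jx_j\le1\}$. Write the remaining costs as

$$c_j=1+\kappa+\sum_lB_{lj}-w_j, \tag{V.1.2}$$

where the numbers $w_j$ are to be chosen.

For a positive feasible $y$, let $\varepsilon$ be the largest of $\sum_Jy_j$ and all the ratios $y_j/y_l$ with $l$ in an earlier unit than $j$. Let $x$ minimize $Q$, and put $t_j=x_j/y_j$. Then

$$y_j^+=(1-\alpha)(1+\beta t_j)\,y_j. \tag{V.1.3}$$

**Lemma V.1.1:** If $\hat y_j\ge1/4$ for all $j\in J$, and $\varepsilon$ is small enough, then

$$(1+\kappa)t_j=\max\Big(0,\ w_j-\log\hat y_j-\sum_lB_{lj}t_l+O(\varepsilon)\Big). \tag{V.1.4}$$

The implied constant depends only on the system.

**Proof:** Put $T_l=s_l(x)/s_l(y)\ge0$, including $l=0$. Eliminate the variables $s_l$ from the quadratic program. Of their sign constraints only $s_0\ge0$ is needed; let $\delta_0\ge0$ be its multiplier. The Kuhn-Tucker conditions become

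$$t_j=\max\Big(0,\ w_j-\log\hat y_j-\kappa T_j-\sum_lB_{lj}T_l+T_0-1-\delta_0\Big).$$

Since $T_0\le1/(1-\varepsilon)$, the $t_j$ are uniformly bounded. Thus $\sum_Jx_j=O(\varepsilon)$, which gives $\delta_0=0$ and $T_0=1+O(\varepsilon)$. Equation (V.1.1) gives $T_l=t_l+O(\varepsilon)$ for $l\in J$. Substitute these estimates and solve for $t_j$. QED.

### 2. The Schedule

We first prescribe the times at which each species is to *fire*, meaning that $t_j>0$. Section 4 will show that RQM obeys this schedule.

The units are arranged in stages $a=1,\dots,d$. Each stage consists of its switches, followed by $2^a$ gates $g_{a,i}$, indexed by the residues $i$ modulo $2^a$.

* The gate $g_{a,i}$ fires at the times $k\equiv i\pmod{2^a}$.
* Stage 1 has one switch, with no inhibitors.
* Stage $a\ge2$ has two switches. Both species of the first are inhibited by $g_{a-1,0}$, and both species of the second by $g_{a-1,1}$.
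* A switch is *enabled* when no inhibitor of it fires. Its two species fire in turn at the enabled times. Neither fires at other times.

A switch of stage $a$ is enabled with period $2^{a-1}$, and an odd number of times in each period: once if $a=1$, and $2^{a-1}-1$ times otherwise. A shift of time by $2^{a-1}$ therefore exchanges its two species. No switch is disabled twice in succession.

Let the inhibitors of $g_{a,i}$ be all gates of stage $a-1$ (if $a\ge2$), and all switch species of stage $a$, that do not fire at time $i$.

**Lemma V.2.1:** In this schedule, $g_{a,i}$ fires exactly when none of its inhibitors fires.

**Proof:** If $k\equiv i\pmod{2^a}$, no inhibitor fires, by periodicity. If $k\not\equiv i\pmod{2^{a-1}}$, the gate $g_{a-1,k}$ fires and is an inhibitor.

There remains the case $k\equiv i+2^{a-1}\pmod{2^a}$. At least one switch of stage $a$ is enabled at time $i$. At time $k$ it fires its other species, which is an inhibitor. QED.

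End the list with one more gate, the *target*, which is never to fire. It is inhibited with weight one by each of the $N=2^d$ gates of stage $d$.

### 3. The Constants

Since $2<\nu<4$, we can choose $0<\gamma\le1/8$ so small that

$$\frac{e^{2h}-1}{\nu}<h,\qquad\left|\frac{\nu e^{-h}}{1+e^h}-1\right|<1\qquad(0<h\le4\gamma). \tag{V.3.1}$$

Next choose $d$ so large that

$$\frac{e^{\gamma N}-1}{\beta}>N+2+\kappa. \tag{V.3.2}$$

Assign numbers $\gamma_U\in(\gamma,2\gamma)$ to the units $U$ other than the target, strictly decreasing along the list. Assign $\gamma_U=0$ to the target.

We now define $w_j$, and also the intended value $\tau_j$ of $t_j$ when $j$ fires.

* For a gate $U$ of stage $a$, set
$$1+\beta\tau_j=\exp(2^a\gamma_U),\qquad w_j=(1+\kappa)\tau_j.$$
* Let a switch $U$ be enabled a fraction $f\ge1/2$ of the time, and put $h=h_U=\gamma_U/f<4\gamma$. For both its species, set
$$1+\beta\tau_j=e^{2h},\qquad w_j=(1+\kappa)\tau_j-\log(1+e^h).$$
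* For the target, set $w_j=N+2+\kappa$. By (V.1.2), **its cost is $-1$**.

With the intended values, the time average of $\log(1+\beta t_j)$ is $\gamma_U$ for each species of $U$.

Finally, give every inhibition of a species other than the target a common weight $B$ so large that

$$B\min_l\tau_l>\max_jw_j+\log4. \tag{V.3.3}$$

### 4. Failure of the Method

**Theorem V.4.1:** For every $\alpha\in(2/3,1)$ there is a problem (I.2) with the following properties. The set $H$ is compact, $A$ has full row rank, and each phase has at most two species. From every point of a nonempty relatively open set of positive feasible points, RQM with constant step $\alpha$ converges to a point $y^\infty$ with

$$F(y^\infty)=0,\qquad F^*\le-1.$$

**Proof:** Use the system just constructed. Giving the target amount one, and the other species of $J$ amount zero, shows that $F^*\le-1$.

In each switch, call the species next scheduled to fire *due*, and put
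$$u=\log(y_{\rm other}/y_{\rm due}).$$
Let $e_k$ be the largest value of $|u-h_U|$ over the switches at time $k$, and let $\varepsilon_k$ be the value of $\varepsilon$.

*One step.* We claim that there is a $\zeta>0$ with the following property. If $e_k+\varepsilon_k\le\zeta$, then $t_j=0$ for each species not scheduled to fire at time $k$, and
$$t_j=\tau_j+O(e_k+\varepsilon_k)$$
for each species that is scheduled.

Take $\zeta\le1/2$. Then $|u|\le1$ in every switch, so all mole fractions exceed $1/4$. Apply (V.1.4) to the units in their listed order.

If an inhibitor of $j$ fires, the second argument of the maximum is negative for small $\zeta$. This follows from (V.3.3), or from (V.3.2) when $j$ is the target. The target has a firing inhibitor at every time.

If no inhibitor fires, the sum in (V.1.4) is exactly zero. A gate then has $t_j=\tau_j+O(\varepsilon_k)$, in agreement with Lemma V.2.1. In an enabled switch, the due species has

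$$(1+\kappa)t_j=w_j+\log(1+e^u)+O(\varepsilon_k)=(1+\kappa)\tau_j+O(e_k+\varepsilon_k).$$

For the other species, the second argument of the maximum is

$$w_j+\log(1+e^{-u})+O(\varepsilon_k)=\frac{e^{2h}-1}{\nu}-h+O(e_k+\varepsilon_k),$$

which is negative by (V.3.1). This proves the claim.

*Stability of the switches.* A disabled step leaves $u$ unchanged. An enabled step exchanges the roles of the two species, and (V.1.3) gives

$$u^+=\psi(u)+O(\varepsilon_k),\qquad \psi(u)=\log\Big(1+\nu\big[w_j+\log(1+e^u)\big]\Big)-u.$$

Here $\psi(h)=h$ and $\psi'(h)=\nu e^{-h}/(1+e^h)-1$. By (V.3.1), after decreasing $\zeta$, there is a $\theta<1$ such that every enabled step satisfies

$$|u^+-h|\le\theta|u-h|+C\varepsilon_k. \tag{V.4.1}$$

*All steps.* Suppose that

$$\sum_{l\le k}(e_l+\varepsilon_l)\le\zeta. \tag{V.4.2}$$

The schedule is then obeyed through time $k$, and the errors in the $t_j$ have a bounded sum. For $l\le k+1$ and $j\in U$, equation (V.1.3) gives

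$$\log(y_j^l/y_j^0)=l\big(\log(1-\alpha)+\gamma_U\big)+O(1), \tag{V.4.3}$$

with a bound independent of $k$ and of the starting point.

The numbers $\log(1-\alpha)+\gamma_U$ are negative and strictly decreasing along the list. Hence, for some $\chi>0$,
$$\varepsilon_l\le C\varepsilon_0\exp(-\chi l)\qquad(l\le k+1).$$
Each switch is enabled at least once in every two steps, so (V.4.1) now gives

$$\sum_{l\le k+1}(e_l+\varepsilon_l)\le C_1(e_0+\varepsilon_0),$$

where $C_1\ge1$ depends only on the system.

The condition $e_0+\varepsilon_0<\zeta/C_1$ defines a nonempty relatively open set of positive feasible points. For these starting points, induction proves (V.4.2) for every $k$. By (V.4.3), every species of $J$ tends to zero. The limit has $s_0=1$ and all other amounts zero, so its free energy is zero. QED.

## VI. REMARKS

Bigelow's theorem allows steps as large as one. Theorem V.4.1 shows that his lower bounds cannot simply be deleted over that whole range. Theorem IV.2.1 shows that they can be deleted up to and including $2/3$.

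The threshold is exact for the class of all ideal systems. Our examples grow in size as $\alpha$ decreases to $2/3$, and we have not determined the threshold for a fixed number of species.

The results assume exact solution of the quadratic programs. The rates are asymptotic and are not polynomial complexity bounds, such as interior-point methods provide for geometric programming [17]. The linear and augmented methods of [1] are not treated here.

## ABSTRACT

We study Bigelow's Reduced Quadratic Method for multiphase ideal chemical equilibrium, without artificial lower bounds. Suppose the solution set is nonempty and bounded, the starting point is positive and feasible, and the step sizes are bounded away from zero and at most $2/3$. Then the iterates converge to an equilibrium, even when phases vanish or the solution is not unique. The error in free energy is $O(k^{-2})$, with a constant depending on the problem and the run, and this order is attained. Convergence is geometric for almost every cost vector. For each constant step size in $(2/3,1)$, we construct a system on which the method converges to a nonoptimal point from an open set of starting points.
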